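# How Much Information Can Stochastic Choice Data Hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhatt (2025) compares decision makers who have single crossing utility and monotone likelihood ratio (MLR) signals by applying the Lehmann order to their stochastic choice data. Their actual signals may be ranked the other way, and we determine how large the error can be. We assume finitely many states, signals and actions, and that no two actions are both optimal at two different posteriors. Let $\delta$ be the largest choice probability in the data. The signal can then be simulated from the action with total variation error at most $\delta$ in every state, whatever the number of states. In any single crossing decision problem, the information that choices hide is worth at most $2\delta$ times the value of perfect information, and at most $\delta$ times that value if payoffs are also single-peaked. Examples show that these constants cannot be improved. The relative bounds fail once an outside option is added, and the simulation bound fails for two independent MLR signals. For single-peaked, single crossing problems we also find the exact worst case for every MLR-ordered dataset with positive entries.

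---

A decision maker (DM) who takes the same action after two different signals knows something that her choices do not show. An analyst who sees the distribution of actions in each state therefore obtains only a lower bound on her information. This matters whenever the data are used to predict performance in another decision problem, where the pooled distinctions may be the valuable ones.

Bhatt (2025) studies a Bayesian DM whose utility has the single crossing property and whose signals are MLR-ordered. He characterizes this model by the condition that the data are themselves MLR-ordered. He then shows that Lehmann-ordered datasets have Lehmann-ordered rationalizations, and proposes this as a way to infer who is better informed. The rationalizations he compares are those in which the signal is the action itself. This paper asks how much of the conclusion holds for *every* rationalization, and hence for the DMs who actually produced the data.

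The exact conclusion does not survive: the ranking can be strictly reversed. An approximate conclusion does, under a restriction on ties. Its error is governed by one observable number, the largest probability $\delta$ with which any action is taken in any state. Call the payoff advantage of the DM's signal over her action its *hidden value*, and let $\Pi$ be the value of perfect information. For $\delta\le 1/2$, the worst cases over finite models are as follows.

| Decision problem in which the information is used | Supremum of hidden value |
|---|---|
| Any, with payoffs in $[0,1]$ and $N$ equally likely states | $(1-1/N)\,\delta$ |
| Single crossing and single-peaked | share $\delta$ of $\Pi$ |
| Single crossing | share $2\delta$ of $\Pi$ |
| Single crossing plus one outside option | all of $\Pi$ |

None of the upper bounds grows beyond $2\delta$ as states are added, and none requires smooth or bounded likelihood ratios. The first allows payoffs with no order structure at all. It does require a single ordered signal: a DM with two conditionally independent MLR signals can pass Bhatt's test and still hide almost everything.

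All the upper bounds in the table come from one construction. Each action corresponds to an interval of signals. To simulate the signal from the action, we shift these intervals down by one modal probability, measuring length in a reference state that changes along the signal line. In each state the simulation falls short only from the modal action upward. The shortfalls telescope to the probability of that action.

**Related literature.** Caplin and Martin (2015) characterize Bayesian rationalizability of such data. Caplin and Dean (2015) observe that the action is the least informative signal consistent with them. Caplin and Martin (2021) rank unobserved experiments by their payoff in the problem that generated the data, whereas we evaluate information in other problems. Doval et al. (2024) study rationalizability when only the marginal distribution of actions is seen. Chambers et al. (2026) use the largest choice probability in each state to measure randomness in binary choice, and show that it does not in general rank DMs by payoff. Here the same statistic bounds what the data conceal.

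Our simulation bound is a bound on the deficiency of Le Cam (1964), which quantifies the order of Blackwell (1953); see Torgersen (1991). We use the monotonicity of optimal decisions (Karlin and Rubin, 1956; Athey, 2002), and we borrow the device of matching quantiles from Lehmann (1988). With two states, the restrictions that observed choices place on unobserved signals are familiar from signal detection theory (Norman, 1964), and Proposition 1 rests on that geometry. In information theory, Kartowsky and Tal (2019) bound the loss from an optimally chosen pooling of unordered signals, at a rate that deteriorates with the number of states. Our pooling is chosen by the DM. We know of no earlier bound on its cost in terms of the largest choice probability alone that is uniform in the number of states.

Section 1 sets out the model and the results. Section 2 treats two states, and Section 3 gives an example of reversal. Sections 4 and 5 prove the upper and lower bounds. Section 6 returns to revealed informedness, and Section 7 concludes.

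## 1. The Model

### 1.1 Preliminaries

The states are $\Theta=\{1,\dots,N\}$ with $N\ge2$, and the prior $\mu_0$ has full support. For $x,y\in\mathbb R_+^\Theta$, write $x\preceq y$ if
$$x(\theta)y(\theta')\ge x(\theta')y(\theta)\qquad\text{whenever }\theta<\theta'.$$
This relation is preserved by nonnegative linear combinations on either side. Products and ratios of vectors are taken coordinatewise, $x\cdot y$ is the inner product, and $z_+=\max\{z,0\}$.

An *information structure* $\mathcal I$ consists of a finite, linearly ordered signal set $S$ and a distribution $f_\theta$ on $S$ for each state. We identify signal $s$ with the vector $x_s=(f_\theta(s))_{\theta\in\Theta}$ and discard signals with $x_s=0$. The structure is *MLR-ordered* if $x_s\preceq x_{s'}$ whenever $s<s'$.

A vector $d\in\mathbb R^\Theta$ is *single crossing* if, for $\theta<\theta'$, $d(\theta)\ge0$ implies $d(\theta')\ge0$ and $d(\theta)>0$ implies $d(\theta')>0$. A utility $u:A\times\Theta\to\mathbb R$ on a finite ordered action set is single crossing if $u(a',\cdot)-u(a,\cdot)$ is single crossing whenever $a<a'$.

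Following Bhatt, a *monotone Bayesian expected utility decision maker* (MBEU-DM) has a single crossing utility $u$, an MLR-ordered structure $\mathcal I$, and a choice rule $C(\cdot|s)$ supported on the actions that are optimal after $s$. In place of his conditions on ties, we use the following.

**Assumption 1.** No two actions are both optimal at two distinct posteriors induced by $\mathcal I$.

The assumption allows randomization, and it holds whenever the optimal action is unique after each signal. Some such condition is needed: a fully informed DM with constant utility could randomize uniformly and reveal nothing.

An *ordered partition* is an MLR-ordered structure together with a nondecreasing map $s\mapsto a(s)$ onto a set of actions $\{1,\dots,M\}$. Its *cells* are the intervals $S_a=\{s:a(s)=a\}$. The next lemma collects standard facts, which are proved in Appendix A.

**Lemma 1.**

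1. *With a single crossing utility and an MLR-ordered structure, the largest optimal action is nondecreasing in the signal.*
2. *If an MBEU-DM satisfies Assumption 1, then splitting each signal $s$ in the proportions $C(\cdot|s)$ turns her behavior into an ordered partition.*
3. *Every ordered partition is the behavior of an MBEU-DM satisfying Assumption 1. If distinct signals induce distinct posteriors, her optimal action can be made unique after each signal.*

### 1.2 Data and hidden value

The analyst observes the *dataset* $q(a|\theta)=\sum_s f_\theta(s)C(a|s)$. We delete actions that are never chosen and label the rest $1,\dots,M$. Put
$$X_a=q(a|\cdot),\qquad \delta(\theta)=\max_a q(a|\theta),\qquad \delta=\max_\theta\delta(\theta).$$
The dataset is itself an information structure, with signals $X_1,\dots,X_M$.

Information is evaluated in a *task*, which is a finite ordered set $B$ of decisions with payoffs $v:B\times\Theta\to\mathbb R$. The task need not be the problem that generated the data. It is *single crossing* if $v$ is. It is *single-peaked* if each $v(\cdot,\theta)$ is first nondecreasing and then nonincreasing. Define
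$$W(x)=\max_{b\in B}\sum_\theta\mu_0(\theta)x(\theta)v(b,\theta),\qquad V(\mathcal I)=\sum_sW(x_s),\qquad V(q)=\sum_aW(X_a).$$
The function $W$ is positively homogeneous and subadditive.

**Definition 1.** The *hidden value* of the DM's information in a task is $H=V(\mathcal I)-V(q)$. The *value of perfect information* is
$$\Pi=\sum_\theta\mu_0(\theta)\max_bv(b,\theta)-\max_b\sum_\theta\mu_0(\theta)v(b,\theta).$$

Always $0\le H\le\Pi$. The total variation distance between distributions $f$ and $g$ on $S$ is $\sum_s(f(s)-g(s))_+$.

**Theorem 1.** *Let an MBEU-DM satisfy Assumption 1 and generate $q$.*

1. *There is a stochastic matrix $G$ from actions to signals such that $\sum_aq(a|\theta)G(a,\cdot)$ equals $f_\theta$ for $\theta=1$, and is within total variation distance $\delta(\theta)$ of $f_\theta$ for every other $\theta$. Hence $H\le\sum_{\theta>1}\mu_0(\theta)\delta(\theta)$ in every task with payoffs in $[0,1]$.*
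2. *In every single crossing task, $H\le2\delta\Pi$.*
3. *In every single-peaked, single crossing task, $H\le\delta\Pi$.*

The next result shows that the constants cannot be lowered, and that two natural extensions are false.

**Theorem 2.** *Fix $c\in(0,1/2]$ and $\varepsilon\in(0,1)$. The following examples exist, each with a uniform prior. In parts 1–3 the DM is an MBEU-DM satisfying Assumption 1.*

1. *For every $N\ge2$: a DM with $\delta(\theta)=c$ for all $\theta$, and a single-peaked, single crossing task with payoffs in $[0,1]$, such that*
$$H=(1-\varepsilon)(1-1/N)c\ge(1-\varepsilon)c\,\Pi.$$
2. *For $N=3$: a DM with $\delta=c$ and a single crossing task with $H\ge(1-\varepsilon)2c\,\Pi>0$.*
3. *For $N=3$: a DM with $\delta\le c$ and a task with $H=(1-\varepsilon)\Pi>0$. The task is obtained from a single-peaked, single crossing task by adding one decision that pays zero in every state.*
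4. *For every $N\ge6$: a Bayesian DM with single crossing utility who observes two conditionally independent MLR-ordered signals and always has a unique optimal action. Her data are MLR-ordered and satisfy $\sum_\theta\mu_0(\theta)\delta(\theta)\le2/N$. Yet $H\ge1-5/N$ in a single-peaked, single crossing task with payoffs in $[0,1]$.*

For single-peaked tasks we can also identify the worst case for a given dataset. Let $q$ be MLR-ordered with positive entries. Let $P_a$ be the set of $p\in[0,1]^\Theta$ such that, as functions of the state,

- $p$ is nonincreasing;
- $pX_a/X_{a-1}$ is nondecreasing, if $a>1$;
- $(1-p)X_a/X_{a+1}$ is nonincreasing, if $a<M$.

These conditions say that
$$X_{a-1}\preceq pX_a\preceq(1-p)X_a\preceq X_{a+1}.\tag{1}$$
Thus $P_a$ lists the ways in which action $a$ could pool a lower and a higher signal. Define
$$\sigma(q)=\max_a\ \max_{\theta<\theta'}\ \max_{p\in P_a}\ \max\{q(a|\theta),q(a|\theta')\}\,\bigl(p(\theta)-p(\theta')\bigr).$$
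For each $(a,\theta,\theta')$, the maximization over $p$ is a linear program in $N$ variables.

**Theorem 3.** *Let $q$ be MLR-ordered with positive entries. Consider all MBEU-DMs who satisfy Assumption 1 and generate $q$, and all single-peaked, single crossing tasks with $\Pi>0$. The supremum of $H/\Pi$ is $\sigma(q)$, and tasks with two decisions suffice to approach it.*

*Proof.* See Appendix B. ∎

## 2. Binary-state case

With two states, Theorem 3 covers every task and has a closed form. Let $\ell_a=q(a|2)/q(a|1)$. Put $\rho_a=\ell_a/\ell_{a+1}$ for $1\le a<M$, and $\rho_0=\rho_M=0$.

**Proposition 1.** *Let $N=2$ and let $q$ be MLR-ordered with positive entries. Over all MBEU-DMs who satisfy Assumption 1 and generate $q$, and all tasks with $\Pi>0$,*
$$\sup\frac H\Pi=\max_a\ \max\{q(a|1),q(a|2)\}\,\frac{(1-\rho_{a-1})(1-\rho_a)}{1-\rho_{a-1}\rho_a},$$
*where $0/0$ is read as $0$.*

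*Proof.* Deleting duplicate and weakly dominated decisions changes no value. The remaining decisions can be ordered so that $v(\cdot,1)$ strictly decreases and $v(\cdot,2)$ strictly increases. So Theorem 3 applies to every task.

Write $g=p(1)-p(2)\ge0$. The constraints defining $P_a$ give $g\le(1-\rho_{a-1})p(1)$ and $\rho_ag\le(1-\rho_a)(1-p(1))$. If $\rho_{a-1}=\rho_a=1$, then $g=0$. Otherwise, eliminating $p(1)$ bounds $g$ by the displayed fraction. Equality holds at the feasible point $p(1)=(1-\rho_a)/(1-\rho_{a-1}\rho_a)$, $p(2)=\rho_{a-1}p(1)$. ∎

An action can therefore hide much only if it is frequent in some state and its likelihood ratio is far from those of its neighbors. For instance, a DM who has two actions and matches each state with probability $0.7$ may hide $4/7$ of the value of perfect information.

## 3. An Example

There are two equally likely states and three actions, with payoff vectors $(1,0)$, $(k,k)$ and $(0,1)$. This utility is single crossing for $0<k<1$. DM 1 has $k=0.65$ and DM 2 has $k=0.4$. Their information structures are:

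| | $\mathcal I_1$ | $\mathcal I_2$ |
|---|---|---|
| state 1 | $(0.7,\ 0.2,\ 0.1)$ | $(0.4,\ 0.3,\ 0.2,\ 0.1)$ |
| state 2 | $(0.3,\ 0.3,\ 0.4)$ | $(0.1,\ 0.2,\ 0.3,\ 0.4)$ |

Both are MLR-ordered, and $\mathcal I_1$ pools the first two signals of $\mathcal I_2$.

DM 1 assigns probability $0.3$, $0.6$ or $0.8$ to state 2 and takes a different action in each case. Her dataset $q^1$ is therefore $\mathcal I_1$. DM 2 takes the lowest action after her first two signals and the highest after the other two. Her dataset $q^2$ has rows $(0.7,0.3)$ and $(0.3,0.7)$, so it pools the last two columns of $q^1$.

Thus $\mathcal I_2$ is above $\mathcal I_1=q^1$, which is above $q^2$, in the Blackwell order and hence in the Lehmann order. Both comparisons are strict. Taking DM 1's own problem as the task,
$$V(\mathcal I_2)=0.725,\qquad V(\mathcal I_1)=V(q^1)=0.7125,\qquad V(q^2)=0.7.$$
The DM with the strictly better data has the strictly worse information.

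## 4. Proof of the Upper Bounds

Splitting a signal in state-independent proportions changes no value. A simulation of the split signal also yields one of the original signal, with no larger error. By Lemma 1, we may therefore work with an ordered partition, so that $X_a=\sum_{s\in S_a}x_s$.

### 4.1 Constructing the simulation

**Lemma 2.** *For every ordered partition there are numbers $K(a,s)\ge0$ such that, with $y_s=\sum_aK(a,s)X_a$:*

*(a) $\sum_sK(a,s)\le1$ for every $a$, and $K(a,s)=0$ unless $a>a(s)$;*

*(b) $\sum_s\bigl(x_s(\theta)-y_s(\theta)\bigr)_+=\delta(\theta)$ for every $\theta$;*

*(c) $y_s(1)\le x_s(1)$ for every $s$.*

*Proof.* **Step 1: reduction to positive probabilities.** Label the signals by consecutive integers. For $\eta\in(0,1)$, replace $f_\theta$ by the distribution proportional to $\sum_{s'}f_\theta(s')\eta^{(s-s')^2}$, keeping the same cells. The matrix $\eta^{(s-s')^2}$ has nonnegative $2\times2$ minors, so the new structure is MLR-ordered by the Cauchy–Binet formula. It is positive and tends to the original as $\eta\to0$.

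The matrices satisfying (a) form a compact set, and (b) and (c) are preserved under limits. We may therefore assume that every $f_\theta(s)$ is positive.

**Step 2: a chain of modal actions.** Extend $f_t$ to real $t\in[1,N]$ by linear interpolation between consecutive states, and put $q_t(a)=\sum_{s\in S_a}f_t(s)$.

For $t<t'$, the ratio $f_{t'}/f_t$ is nondecreasing in $s$. Indeed, if $t,t'\in[\theta,\theta+1]$, it is a nondecreasing function of $f_{\theta+1}/f_\theta$, and the general case follows by multiplication. The ratio $q_{t'}(a)/q_t(a)$ is an average of $f_{t'}/f_t$ over $S_a$, so it is nondecreasing in $a$. Hence the largest maximizer $m(t)$ of $q_t$ is nondecreasing in $t$.

Let $m_0<\dots<m_J$ be the values of $m$. The set on which $m(t)=m_j$ is an interval with endpoints $t_j\le t_{j+1}$, where $t_0=1$ and $t_{J+1}=N$. By continuity,
$$m_j\text{ maximizes }q_t\quad\text{for every }t\in[t_j,t_{j+1}].\tag{2}$$
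Set $m_{-1}=0$, $m_{J+1}=M+1$ and $q_t(M+1)=0$. For $j=0,\dots,J+1$, define
$$T_j=\{s:m_{j-1}\le a(s)<m_j\},\qquad A_j=\{a\le M:m_{j-1}<a\le m_j\}.$$
The sets $T_j$ partition the signals, and the sets $A_j$ partition the actions. Some may be empty.

**Step 3: the shift.** Fix $j$. Divide $(0,1]$ into consecutive intervals $E_s$ of lengths $f_{t_j}(s)$. Put $F_a=\bigcup_{s\in S_a}E_s$ and $\Delta=\max_a|F_a|$. For $s\in T_j$, define
$$K(a,s)=\frac{|F_a\cap(E_s+\Delta)|}{|F_a|}\quad\text{if }a\in A_j,$$
and $K(a,s)=0$ otherwise. Each row of $K$ sums to at most one. Since $|F_{a(s)}|\le\Delta$, the interval $E_s+\Delta$ lies to the right of $F_{a(s)}$. This proves (a).

For $1\le j\le J$, (2) gives $|F_{m_{j-1}}|=|F_{m_j}|=\Delta$. The shift therefore carries $\bigcup_{s\in T_j}E_s$ exactly onto $\bigcup_{a\in A_j}F_a$. For $j=0$ we have $|F_{m_0}|=\Delta$, and the shifted first union is contained in the second. For $j=J+1$ we have $|F_{m_J}|=\Delta$, and it contains the second. Consequently,
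$$\sum_{a\in A_j}|F_a\cap(E_s+\Delta)|=|E_s|\qquad\text{for }s\in T_j,\ j\le J,\tag{3}$$
$$\sum_{s\in T_j}K(a,s)=1\qquad\text{for }a\in A_j,\ j\ge1.\tag{4}$$
For $j=J+1$, the left side of (3) is at most $|E_s|$.

**Step 4: the shortfalls telescope.** Fix $\theta$ and let $m(\theta)=m_k$, so that $t_k\le\theta\le t_{k+1}$. In block $j$, write $r=f_\theta/f_{t_j}$ and $\bar r(a)=q_\theta(a)/q_{t_j}(a)$. For $s\in T_j$,
$$x_s(\theta)=|E_s|\,r(s),\qquad y_s(\theta)=\sum_{a\in A_j}|F_a\cap(E_s+\Delta)|\,\bar r(a).$$
Every $\bar r(a)$ with a positive weight in this sum is an average of $r$ over signals higher than $s$.

If $j\le k$, then $t_j\le\theta$ and $r$ is nondecreasing. By (3), $y_s(\theta)\ge x_s(\theta)$, so the block has no shortfall.

If $j>k$, then $t_j\ge\theta$ and $r$ is nonincreasing, so $y_s(\theta)\le x_s(\theta)$ throughout the block. By (4), its shortfall is
$$\sum_{m_{j-1}\le a<m_j}q_\theta(a)-\sum_{m_{j-1}<a\le m_j}q_\theta(a)=q_\theta(m_{j-1})-q_\theta(m_j).$$
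Summing over $j=k+1,\dots,J+1$ gives $q_\theta(m_k)=\delta(\theta)$. This proves (b).

For $\theta=1$ we have $k=0$. In block $0$, $r\equiv1$, so (3) gives $y_s(1)=x_s(1)$. In all other blocks $y_s(1)\le x_s(1)$. This proves (c). ∎

*Proof of Theorem 1, part 1.* Let $e(a)=1-\sum_sK(a,s)$. By (b) and (c),
$$\sum_ae(a)q(a|1)=1-\sum_sy_s(1)=\delta(1).$$
Define
$$G(a,s)=K(a,s)+e(a)\,\frac{x_s(1)-y_s(1)}{\delta(1)}.$$
This is a stochastic matrix, and it reproduces $f_1$ exactly. Since $G\ge K$, (b) bounds its total variation error in state $\theta$ by $\delta(\theta)$.

An observer of the action can draw a signal from $G$ and take the decision that the DM would take after that signal. With payoffs in $[0,1]$, his loss in each state is at most the total variation error. ∎

### 4.2 Single crossing tasks

The value $\Pi$ places no limit on how costly a mistake can be, so a total variation bound does not give parts 2 and 3. We also use the direction of the shift: by Lemma 2(a), $x_s\preceq y_s$.

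**Lemma 3.** *If $x\preceq y$ and $d$ is single crossing, then*
$$x\cdot d\le(y\cdot d)_++(x-y)_+\cdot d_+.$$

*Proof.* Let $L=\{\theta:d(\theta)<0\}$. If $y\le x$ on $L$, then $(x-y)\cdot d\le(x-y)_+\cdot d_+$, which suffices.

Otherwise let $\lambda\in[0,1)$ be the minimum of $x/y$ over the states in $L$ where $y>0$, attained at $\theta_0$. Then $x\ge\lambda y$ on $L$. Every state outside $L$ is above $\theta_0$, so $x\preceq y$ gives $x\le\lambda y$ there. Hence $x\cdot d\le\lambda\,y\cdot d\le(y\cdot d)_+$. ∎

*Proof of Theorem 1, parts 2 and 3.* Let $b_0$ be optimal at the prior. Subtracting $v(b_0,\cdot)$ from all payoffs preserves $H$, $\Pi$ and the shape restrictions. So assume $v(b_0,\cdot)=0$, which makes $W\ge0$. Put
$$w^+(\theta)=\max_{b\ge b_0}v(b,\theta),\qquad w^-(\theta)=\max_{b\le b_0}v(b,\theta).$$
Both are nonnegative, and $\Pi=\sum_\theta\mu_0(\theta)\max\{w^+(\theta),w^-(\theta)\}$.

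Let $b(s)$ be the largest optimal decision after $s$. It is nondecreasing by Lemma 1. Let $S^+=\{s:b(s)>b_0\}$ and $S^-=\{s:b(s)<b_0\}$. All other signals have $W(x_s)=0$.

For $s\in S^+$, the vector $d=\mu_0\,v(b(s),\cdot)$ is single crossing and $W(x_s)=x_s\cdot d$. Moreover,
$$(y_s\cdot d)_+\le W(y_s)\le\sum_aK(a,s)W(X_a),\qquad d_+\le\mu_0w^+.$$
Let $A^+$ be the set of actions that exceed $a(s)$ for some $s\in S^+$. Apply Lemma 3, sum over $S^+$, and use Lemma 2 and $W\ge0$. This gives
$$\sum_{s\in S^+}W(x_s)\le\sum_{a\in A^+}W(X_a)+\sum_\theta\mu_0(\theta)\delta(\theta)w^+(\theta).$$

Reversing the orders on states, signals, actions and decisions preserves both MLR and single crossing. The same inequality therefore holds for $S^-$, $w^-$ and the set $A^-$ of actions below $a(s)$ for some $s\in S^-$. Since $S^-$ lies below $S^+$, the sets $A^-$ and $A^+$ are disjoint. Adding the two inequalities yields
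$$H\le\sum_\theta\mu_0(\theta)\delta(\theta)\bigl(w^+(\theta)+w^-(\theta)\bigr)\le2\delta\Pi.$$
If the task is single-peaked, $w^+(\theta)$ and $w^-(\theta)$ cannot both be positive. The middle expression is then at most $\delta\Pi$. ∎

## 5. Proof of the Lower Bounds

We now prove Theorem 2. By Lemma 1, it suffices in parts 1–3 to construct an ordered partition and a task.

### 5.1 The constants

*Part 1.* Cut $[0,N]$ into the intervals $[\theta-c,\theta+c]$ for $\theta=1,\dots,N-1$, together with further intervals of length at most $c$. In state $\theta$, draw a point uniformly from $[\theta-1,\theta]$. The action is the interval containing the point, and the signal reports both this interval and the state. With signals listed from left to right, this is an ordered partition, and $\delta(\theta)=c$ for every $\theta$.

Let $B=\Theta$ and $v(b,\theta)=\varepsilon^{|b-\theta|}$. This task is single-peaked. It is single crossing because, for $b<b'$, the difference $v(b',\theta)-v(b,\theta)$ has the sign of $\theta-(b+b')/2$.

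The DM knows the state and earns $1$. Each of the $N-1$ actions $[\theta-c,\theta+c]$ has probability $2c/N$ and leaves two adjacent states equally likely. After such an action an observer earns $(1+\varepsilon)/2$. All other actions reveal the state. Thus $H=(1-\varepsilon)(1-1/N)c$. Finally, $\Pi\le1-1/N$. ∎

*Part 2.* Take $\eta\in(0,c)$ and put $\alpha=c-\eta$. List the signal vectors as follows, with bars separating the cells:
$$\alpha(1,0,0)\ \Big|\ \alpha(1,1,0),\ \eta(1,1,1)\ \Big|\ \cdots\ \Big|\ \eta(1,1,1),\ \alpha(0,1,1)\ \Big|\ \alpha(0,0,1).$$
The dots stand for one-signal cells proportional to $(1,1,1)$, each of weight at most $c$ and with total weight $1-2c$. Probabilities sum to one in each state, the list is MLR-ordered, and $\delta=c$.

The task has three decisions, with payoff vectors
$$(\eta,\,1,\,-2/\eta),\qquad(0,0,0),\qquad(-2/\eta,\,1,\,\eta).$$
Their differences have sign patterns $(-,-,+)$, $(-,+,+)$ and $(-,0,+)$, so the task is single crossing. The middle decision is optimal at $(1,1,1)$, which gives $\Pi=(1+2\eta)/3$.

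Only two cells pool signals. Their vectors are $(c,c,\eta)$ and $(\eta,c,c)$, and the middle decision is optimal at both. Each contains one signal worth $\alpha(1+\eta)/3$ and one worth zero. Hence
$$\frac H\Pi=\frac{2(c-\eta)(1+\eta)}{1+2\eta},$$
which tends to $2c$ as $\eta\to0$. ∎

### 5.2 An outside option

*Part 3.* Let $R=4/\varepsilon$, and let $n$ be even with $2/n\le c$. Take the signals
$$x_s=\tfrac1n\bigl(R^{-s},\,1,\,R^{s-n}\bigr),\qquad s=1,\dots,n,$$
and pool them in consecutive pairs. Put the remaining probability of state 1 on lower signals that reveal it, and the remaining probability of state 3 on higher signals that reveal it. Give each of these signals its own cell and weight at most $c$. This is an ordered partition with $\delta\le c$.

Decision $b\in\{1,\dots,n\}$ pays $(-2R^{b-1},\,1,\,-2R^{n-b-1})$. These decisions form a single-peaked, single crossing task. Add an outside option paying zero. We have
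$$x_s\cdot v(b,\cdot)=\frac1n\left(1-\frac{2(R^{b-s}+R^{s-b})}{R}\right).$$
This equals $(1-\varepsilon)/n$ if $b=s$, and is at most $-1/n$ otherwise.

The outside option is therefore optimal after every pooled pair, and also after every revealing signal. So $V(q)=0$, and the outside option is optimal at the prior. It follows that $\Pi=1/3$, while $V(\mathcal I)=(1-\varepsilon)/3$. ∎

These three examples do not depend on zeros or ties. Smooth the signals as in Step 1 of Lemma 2, multiply $f_\theta(s)$ by $\exp(\eta\theta s)$, and normalize. For small $\eta$, this changes $H$, $\Pi$ and $\delta$ arbitrarily little. All probabilities become positive and all posteriors distinct, so by Lemma 1 the optimal action can be made unique.

### 5.3 Two signals

*Part 4.* Let $R=N^2$ and $\beta=R^{2(N-1)}$. The DM observes $s,z\in\{1,\dots,N\}$, independent given the state. The law of $s$ in state $\theta$ is $g_\theta(s)\propto R^{-(s-\theta)^2}$. The law $h_\theta$ of $z$ is uniform for $\theta<N$, and $h_N(z)\propto\beta^z$. Each signal is MLR-ordered.

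The posterior odds of state $N$ against state $1$ equal $\kappa\beta^{s+z}$ for a constant $\kappa>0$. On the actions $2,\dots,2N$, define utility by
$$u(a+1,\cdot)-u(a,\cdot)=\bigl(-\kappa\beta^{a+1/2},\,0,\dots,0,\,1\bigr).$$
This utility is single crossing, and the unique optimal action is $s+z$. The data are the convolutions $q(\cdot|\theta)=g_\theta*h_\theta$.

If $g$ is a log-concave sequence supported on an interval, the matrix $g(a-s)$ has nonnegative $2\times2$ minors, so convolution with $g$ preserves the likelihood ratio order (Karlin, 1968). All the $g_\theta$ and $h_\theta$ are of this kind. For $\theta<\theta'$, the distributions
$$g_\theta*h_\theta,\qquad g_{\theta'}*h_\theta,\qquad g_{\theta'}*h_{\theta'}$$
therefore increase in that order. They are positive on all actions, so $q$ is MLR-ordered.

For $\theta<N$ we have $q(a|\theta)\le1/N$, which gives $\sum_\theta\mu_0(\theta)\delta(\theta)\le2/N$. Use the task $v(b,\theta)=N^{-|b-\theta|}$ with $B=\Theta$. By choosing $b=s$, the DM earns at least $\min_\theta g_\theta(\theta)\ge1-N/R=1-1/N$. On the other hand,
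$$V(q)\le\frac1N+\frac1N\sum_a\max_\theta q(a|\theta)\le\frac1N+\frac1N\left(1+\frac{2N-1}N\right)\le\frac4N.$$
Hence $H\ge1-5/N$. This completes the proof of Theorem 2. ∎

## 6. Revealed Informedness

We use the following property of the Lehmann order. If one MLR-ordered structure is Lehmann higher than another, its value is at least as high in every single crossing task (Lehmann, 1988; Persico, 2000; Quah and Strulovici, 2009). Combined with our bounds, it gives a version of Bhatt's Theorem 4 that applies to the DMs' actual information.

**Corollary 4.** *Let two MBEU-DMs satisfy Assumption 1, have structures $\mathcal I_1,\mathcal I_2$, and generate $q^1,q^2$. Suppose $q^1$ is Lehmann higher than $q^2$, and let $\delta_2$ be the largest entry of $q^2$. Then in every single crossing task,*
$$V(\mathcal I_1)\ge V(\mathcal I_2)-2\delta_2\Pi.$$
*If the task is also single-peaked, the constant $2$ can be replaced by $1$. Neither constant can be lowered.*

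*Proof.* We have $V(\mathcal I_1)\ge V(q^1)\ge V(q^2)$, and Theorem 1 applies to DM 2. For sharpness, take DM 2 from part 1 or part 2 of Theorem 2. Let DM 1 have the structure $q^2$ and take a different action after each signal, which Lemma 1 permits. Then $q^1=q^2$ and $V(\mathcal I_2)-V(\mathcal I_1)=H$. ∎

One might hope that the error term disappears when $q^1$ is far better than $q^2$. For positive, strictly MLR-ordered data, it never does.

**Proposition 2.** *Let $q^1$ and $q^2$ be MLR-ordered with positive entries. Suppose $q^2$ has $M\ge2$ actions, and that the ratios $\ell_a=q^2(a|N)/q^2(a|N-1)$ satisfy $\ell_{M-1}<\ell_M$. Then there are MBEU-DMs satisfying Assumption 1 who generate these datasets, and a single crossing task with two decisions, such that*
$$V(\mathcal I_2)-V(\mathcal I_1)\ge q^2(M|N)\left(1-\frac{\ell_{M-1}}{\ell_M}\right)\Pi>0.$$

*Proof.* Call the coefficient of $\Pi$ in the display $\kappa$. Let $\mathcal I_1=q^1$. Obtain $\mathcal I_2$ from $q^2$ by splitting its top vector $X_M$ into $X_M-(0,\dots,0,\kappa)$ and $(0,\dots,0,\kappa)$.

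The first of these vectors is positive. The ratio of its last two coordinates is $\ell_{M-1}$, and its other adjacent ratios are those of $X_M$. So $\mathcal I_2$ is MLR-ordered, and Lemma 1 supplies both DMs.

Let the two decisions pay $0$ and $(-L,\dots,-L,1)$. Since $q^1$ is positive, for large $L$ the first is optimal after every signal of $\mathcal I_1$, and hence at the prior. Then $V(\mathcal I_1)=0$, $\Pi=\mu_0(N)$ and $V(\mathcal I_2)\ge\kappa\mu_0(N)$. ∎

## 7. Discussion

**Measuring information.** The bounds give an experimenter a criterion that can be read from the data. Suppose the model and Assumption 1 hold, and no response has probability above $5\%$ in any state. Then the responses capture the subject's information to within $10\%$ of $\Pi$ in every single crossing task. The ordered signal is a maintained hypothesis here. Part 4 of Theorem 2 shows that MLR-ordered data are no substitute for it.

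**Grouped observations.** The DM's optimization enters the upper bounds only through the ordered partition. Part 1 of Theorem 1 is therefore also a statement about statistical experiments. If the outcomes of a finite MLR experiment are grouped into intervals, the Le Cam deficiency of the grouped experiment, measured in total variation, is at most the largest cell probability. No smaller multiple of that probability works for all $N$.

**Remaining questions.** Theorem 2 proves sharpness for $\delta\le1/2$. We have not determined the best bound for arbitrary $[0,1]$-valued tasks when $\delta>1/2$. We also have no dataset-by-dataset formula like Theorem 3 for general single crossing tasks with three or more states.

## Appendix A. Proof of Lemma 1

We first show that, if $x\preceq y$ are nonzero and $d$ is single crossing, then
$$x\cdot d\ge0\ \Rightarrow\ y\cdot d\ge0,\qquad\qquad y\cdot d\le0\ \Rightarrow\ x\cdot d\le0.\tag{5}$$
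Write $x^+=x\cdot d_+$ and $x^-=x\cdot(-d)_+$, and likewise for $y$. The states where $d<0$ lie below all others, so $x\preceq y$ gives $x^-y^+\ge x^+y^-$.

Suppose $x^+\ge x^-$ but $y^->y^+$. The last inequality then forces $x^-=x^+=0$. So there are states $\theta<\theta'$ with $d(\theta)<0=d(\theta')$, $y(\theta)>0$ and $x(\theta')>0=x(\theta)$. This contradicts $x\preceq y$. The second implication follows by reversing the order of the states and the sign of $d$.

Let $\gamma_s$ denote the posterior after $s$. Then $\gamma_s\preceq\gamma_{s'}$ whenever $s<s'$.

*Part 1.* If $a$ is optimal after $s$ and $s'>s$, then by (5), $a$ is at least as good after $s'$ as every lower action. The largest optimal action after $s'$ is therefore at least $a$.

*Part 2.* Suppose $a<a'$ are chosen with positive probability after $s$ and $s'$, respectively. If $s'<s$, apply (5) to $u(a',\cdot)-u(a,\cdot)$. It shows that both actions are optimal after both signals, so $\gamma_s=\gamma_{s'}$ by Assumption 1. Thus $x_s\preceq x_{s'}$ in every case.

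Now take as signals the pairs $(a,s)$ with $C(a|s)>0$, ordered lexicographically, with vectors $C(a|s)x_s$. They are MLR-ordered, and the action is nondecreasing in the signal.

*Part 3.* Let $\nu_s$ be the mean of $\gamma_s$. For $s<s'$,
$$\nu_{s'}-\nu_s=\sum_{\theta<\theta'}(\theta'-\theta)\bigl[\gamma_s(\theta)\gamma_{s'}(\theta')-\gamma_s(\theta')\gamma_{s'}(\theta)\bigr]\ge0,$$
with equality only if $\gamma_s=\gamma_{s'}$. For $1\le k<M$, let $\tau_k$ be the midpoint between the largest mean in $S_k$ and the smallest mean in $S_{k+1}$. Set $\tau_0=-\infty$ and $\tau_M=\infty$, and define
$$u(a,\theta)=\sum_{k=1}^{a-1}(\theta-\tau_k).$$
Utility differences are strictly increasing in $\theta$, so $u$ is single crossing.

Action $a$ is optimal after $s$ exactly when $\tau_{a-1}\le\nu_s\le\tau_a$. In particular, $a(s)$ is optimal. Two actions $a<a'$ are both optimal only if $\nu_s=\tau_a$, which holds for at most one posterior. If all posteriors are distinct, it holds for none. ∎

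## Appendix B. Proof of Theorem 3

**Upper bound.** By Lemma 1, consider an ordered partition that generates $q$. Label the decisions $1,\dots,n$. Let $b(s)$ be a nondecreasing optimal rule, and let $b_0$ be optimal at the prior. Define
$$p_k^a(\theta)=\Pr\bigl(b(s)\le k\mid a(s)=a,\ \theta\bigr).$$
The set $\{s:b(s)\le k\}$ is an initial interval of signals. Summing the relations $x_s\preceq x_{s'}$ shows that $p^a_k$ satisfies (1), so $p_k^a\in P_a$. For each $k$, this interval splits at most one cell. For every other $a$, the vector $p_k^a$ is constant.

Let an observer of action $a$ choose a random decision with
$$\Pr(b\le k\mid a)=\begin{cases}p_k^a(N),&k<b_0,\\ p_k^a(1),&k\ge b_0.\end{cases}$$
This is a distribution function, because $p_k^a(\theta)$ is nondecreasing in $k$, nonincreasing in $\theta$, and equal to $1$ at $k=n$.

Let $e_k(\theta)$ be the observer's probability of a decision at most $k$ in state $\theta$, minus the DM's. Only a split cell contributes to this difference. If $a$ is that cell, then
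$$e_k(\theta)=\begin{cases}q(a|\theta)\bigl(p_k^a(N)-p_k^a(\theta)\bigr)\in[-\sigma(q),0],&k<b_0,\\ q(a|\theta)\bigl(p_k^a(1)-p_k^a(\theta)\bigr)\in[0,\sigma(q)],&k\ge b_0.\end{cases}$$

Put $d_k(\theta)=v(k+1,\theta)-v(k,\theta)$. By summation by parts, the DM's advantage in state $\theta$ is
$$\sum_{k<n}e_k(\theta)d_k(\theta)\le\sigma(q)\left[\sum_{k<b_0}\bigl(-d_k(\theta)\bigr)_++\sum_{b_0\le k<n}\bigl(d_k(\theta)\bigr)_+\right].$$
Since $v(\cdot,\theta)$ is single-peaked, the bracket equals $\max_bv(b,\theta)-v(b_0,\theta)$. Averaging over states gives $H\le\sigma(q)\Pi$.

**Lower bound.** We may assume $\sigma(q)>0$. Let $a$, $\theta<\theta'$ and $p\in P_a$ attain it. Give cell $a$ the two signals $pX_a$ and $(1-p)X_a$, and give every other cell $a'$ the single signal $X_{a'}$.

By the definition of $P_a$ and the MLR order of $q$, the ratio of either new signal to $X_{a'}$ is nondecreasing for $a'<a$ and nonincreasing for $a'>a$. Together with (1), this shows that we have an ordered partition. By Lemma 1, it is the behavior of an MBEU-DM who satisfies Assumption 1 and generates $q$.

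Consider two decisions with payoff vectors $0$ and $d$, where
$$d(\theta)=-\frac1{\mu_0(\theta)q(a|\theta)},\qquad d(\theta')=\frac1{\mu_0(\theta')q(a|\theta')},$$
and $d$ vanishes elsewhere. Then $W(X_a)=W(pX_a)=0$ and $W((1-p)X_a)=p(\theta)-p(\theta')$. Hence
$$H=p(\theta)-p(\theta'),\qquad\Pi=\frac1{\max\{q(a|\theta),q(a|\theta')\}},$$
so that $H/\Pi=\sigma(q)$.

Finally, change $d$ to $-\eta$ in the states below $\theta$ and to $\eta$ in the states above $\theta'$, for $\eta>0$. The task is now single crossing, and it is single-peaked because it has two decisions. As $\eta\to0$, its ratio $H/\Pi$ tends to $\sigma(q)$. ∎
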